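\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\svmin}[1]{\sigma_{\rm min}\left(#1\right)}

\title{On the Convergence of Gradient Descent for Deep ReLU Networks\\ with Linear Widths: One Invariant Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen (2021) proved that gradient descent drives the square loss of a deep ReLU network to zero at a linear rate,
provided that the last hidden layer has at least $N$ neurons, where $N$ is the sample size, and that three inequalities hold at initialization.
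We give a shorter, self-contained proof.
It compares each step with a step of linear regression on the \emph{initial} features, and its induction carries a single scalar inequality.
No singular value is followed during training, the squared loss is not expanded, and no series is summed.
The argument also proves more: one of the three conditions is dropped, the other two are weakened,
and the largest admissible learning rate grows by a factor of at least $16N$.
\end{abstract}

\section{Introduction}
The training loss of a deep ReLU network is neither convex nor smooth.
Even so, gradient descent (GD) provably minimizes it when the last hidden layer is wide and the initialization is suitable.
This paper asks how little is needed to prove that fact.

Fix a depth $L\geq2$, widths $n_0,\ldots,n_L$, a nonzero input matrix $X\in\RR^{N\times n_0}$ and labels $Y\in\RR^{N\times n_L}$.
For weights $\theta=(W_l)_{l=1}^L$ with $W_l\in\RR^{n_{l-1}\times n_l}$, the layers of the network are
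\begin{align}\label{eq:net}
    F_0=X,\qquad F_l=\sigma(F_{l-1}W_l)\quad (1\leq l<L),\qquad F_L=F_{L-1}W_L,
\end{align}
where $\sigma(x)=\max(0,x)$ acts on each entry. All layers are trained on the loss $\Phi(\theta)=\frac12\norm{F_L(\theta)-Y}_F^2$.

The result in question is Theorem 2.2 of \citet{Nguyen2021}, whose proof is the simplest we know of.
That proof maintains three statements along the whole trajectory: the weights stay bounded,
the least singular value of $F_{L-1}$ keeps half of its initial value, and the loss decays geometrically.
Each statement is paid for by its own condition on the initialization.

We start instead from the case of frozen hidden layers.
GD is then linear regression, and the residual $R=F_L-Y$ obeys
\begin{align}\label{eq:linear}
    R_{k+1}=(I-\eta H_0)R_k,\qquad H_0=F_{L-1}(\theta_0)F_{L-1}(\theta_0)^T,
\end{align}
where $\eta$ is the learning rate.
Training the hidden layers adds two errors to \eqref{eq:linear}.
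One comes from the motion of the features in the current step, the other from their drift since initialization.
The key observation is that, on a suitable ball around $\theta_0$, a single constant controls both.
The triangle inequality then shows that the residual contracts inside this ball.
The iterates cannot leave the ball, because a fixed multiple of the decrease in the residual covers the length of each step.
This last device is due to \citet{Oymak2019}.

\paragraph{Main Contributions.}
We prove a convergence theorem by the argument just described (Theorem~\ref{thm:main}),
and check that it contains Nguyen's theorem with its exact constants (Corollary~\ref{cor:nguyen}).
One of the three original conditions turns out to be redundant,
and the learning rate can be taken as large as $1/\norm{H_0}_2$, the standard choice for \eqref{eq:linear}.
The proofs use no result from the literature.

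\section{Main Result}\label{sec:main}
GD generates $\theta_{k+1}=\theta_k-\eta\nabla\Phi(\theta_k)$ with $\eta>0$. We write $\theta_k=(W_l^k)_{l=1}^L$ and $F_l^k=F_l(\theta_k)$.
As usual for ReLU networks, the gradient is the one computed by backpropagation:
\begin{align}\label{eq:backprop}
    \nabla_{W_l}\Phi=F_{l-1}^TD_l,\qquad D_L=F_L-Y,\qquad D_l=(D_{l+1}W_{l+1}^T)\odot\sigma'(F_{l-1}W_l)\quad(l<L).
\end{align}
Here $\odot$ is the entrywise product, and $\sigma'(0)$ may be any number in $[0,1]$.

Given arbitrary positive numbers $C_1,\ldots,C_L$, put
\begin{align}\label{eq:constants}
    \bl_l=\norm{W_l^0}_2+C_l,\qquad
    a_l=\norm{X}_F\prod_{p\neq l}\bl_p,\qquad
    S=\sum_{l=1}^{L-1}a_l^2,\qquad
    \rho=\min_{1\leq l\leq L}\frac{C_l}{a_l}.
\end{align}
We measure layer $l$ in units of $a_l$, which gives the norm and the ball
\begin{align*}
    \norm{\theta}_a=\max_{1\leq l\leq L}\frac{\norm{W_l}_2}{a_l},\qquad
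    \Ball=\{\theta:\norm{\theta-\theta_0}_a\leq\rho\}.
\end{align*}
Since $a_l\rho\leq C_l$, every $\theta\in\Ball$ has $\norm{W_l}_2\leq\bl_l$ for all $l$.

The following lemma is a form of the elementary bounds that \citet[Lemma 2.1]{Nguyen2021} quotes from \citet{NguyenMondelli2020}.
We prove it in full.

\begin{lemma}\label{lem:basic}
    For all $\theta,\theta'\in\Ball$,
    \begin{align}
        \norm{F_{L-1}(\theta)}_F&\leq a_L,\label{eq:size}\\
        \norm{\nabla\Phi(\theta)}_a&\leq\norm{F_L(\theta)-Y}_F,\label{eq:grad}\\
        \bl_L\norm{F_{L-1}(\theta)-F_{L-1}(\theta')}_F&\leq S\norm{\theta-\theta'}_a.\label{eq:lip}
    \end{align}
\end{lemma}
\begin{proof}
    As $|\sigma(x)|\leq|x|$ and $|\sigma'|\leq1$, the recursions \eqref{eq:net} and \eqref{eq:backprop} give
    \begin{align*}
        \norm{F_{l-1}}_F\leq\norm{X}_F\prod_{p<l}\bl_p,\qquad
        \norm{D_l}_F\leq\norm{F_L-Y}_F\prod_{p>l}\bl_p .
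    \end{align*}
    The first bound at $l=L$ is \eqref{eq:size}, and the product of the two gives \eqref{eq:grad}.

    For \eqref{eq:lip}, pass from $\theta$ to $\theta'$ one layer at a time; all intermediate points lie in $\Ball$.
    Since $\sigma$ is $1$-Lipschitz, replacing a hidden $W_l$ by $W_l'$ moves $F_l$ by at most $\norm{F_{l-1}}_F\norm{W_l-W_l'}_2$ in Frobenius norm,
    and each later hidden layer $p$ amplifies this by at most $\bl_p$.
    So $\bl_LF_{L-1}$ moves by at most $a_l\norm{W_l-W_l'}_2\leq a_l^2\norm{\theta-\theta'}_a$. Now sum over $l<L$.
\end{proof}

\begin{theorem}\label{thm:main}
    Let the network \eqref{eq:net} have $n_{L-1}\geq N$, and let $\alpha_0=\svmin{F_{L-1}^0}$.
    Suppose that, for some choice of $C_1,\ldots,C_L>0$ in \eqref{eq:constants},
    \begin{align}
        \alpha_0^2&\geq 2\rho^{-1}\sqrt{2\Phi(\theta_0)},\label{eq:condR}\\
        \alpha_0^2&\geq 6S.\label{eq:condS}
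    \end{align}
    Then, for every learning rate $\eta\leq\norm{F_{L-1}^0}_2^{-2}$ and every $k\geq0$,
    \begin{align*}
        \Phi(\theta_k)\leq\Big(1-\eta\frac{\alpha_0^2}{2}\Big)^{2k}\Phi(\theta_0).
    \end{align*}
\end{theorem}
\begin{proof}
    Write $A_k=F_{L-1}^k$, $H_k=A_kA_k^T$, $R_k=A_kW_L^k-Y$, $r_k=\norm{R_k}_F$ and $\mu=\alpha_0^2/2$.
    Note that $\mu>0$ by \eqref{eq:condS}, and that $\eta\leq1/\mu$. Our invariant is
    \begin{align}\label{eq:inv}
        \norm{\theta_k-\theta_0}_a+r_k/\mu\leq\rho .
    \end{align}
    For $k=0$ this is \eqref{eq:condR}. Suppose that it holds for $k$.
    Then $\theta_k\in\Ball$, so \eqref{eq:grad} gives $\norm{\theta_{k+1}-\theta_k}_a\leq\eta r_k\leq r_k/\mu$.
    Hence $\theta_{k+1}\in\Ball$ as well.

    From $W_L^{k+1}=W_L^k-\eta A_k^TR_k$ we get $A_kW_L^{k+1}-Y=(I-\eta H_k)R_k$, and therefore
    \begin{align}\label{eq:identity}
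        R_{k+1}=(I-\eta H_0)R_k+\eta(H_0-H_k)R_k+(A_{k+1}-A_k)W_L^{k+1}.
    \end{align}
    As $n_{L-1}\geq N$, the eigenvalues of $H_0$ lie in $[\alpha_0^2,1/\eta]$, so $\norm{I-\eta H_0}_2\leq1-\eta\alpha_0^2$.
    For the two errors, \eqref{eq:size}, \eqref{eq:lip} and $a_L\rho\leq C_L\leq\bl_L$ give
    \begin{align}
        \norm{H_0-H_k}_2&\leq(\norm{A_0}_2+\norm{A_k}_2)\norm{A_0-A_k}_2\leq 2a_L\,S\rho/\bl_L\leq2S,\label{eq:drift}\\
        \|(A_{k+1}-A_k)W_L^{k+1}\|_F&\leq S\norm{\theta_{k+1}-\theta_k}_a\leq\eta Sr_k.\nonumber
    \end{align}
    Taking norms in \eqref{eq:identity} and using \eqref{eq:condS}, we obtain
    \begin{align}\label{eq:contract}
        r_{k+1}\leq(1-\eta\alpha_0^2+3\eta S)\,r_k\leq(1-\eta\mu)\,r_k .
    \end{align}
    Thus, from $k$ to $k+1$, the second term of \eqref{eq:inv} falls by at least $\eta r_k$, while the first rises by at most $\eta r_k$.
    So \eqref{eq:inv}, and with it \eqref{eq:contract}, holds for all $k$. Since $\Phi(\theta_k)=r_k^2/2$, the theorem follows.
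\end{proof}

The step lengths are at most $\eta r_k$ and hence summable, so the weights themselves converge to a point of zero loss.

Both this proof and that of \citet{Nguyen2021} rest on the bounds in Lemma~\ref{lem:basic},
and both split a step at the matrix $A_kW_L^{k+1}$, an idea which we take from that paper.
Three parts of the earlier argument are no longer needed.
\begin{enumerate}
    \item \emph{The lower bound on $\svmin{F_{L-1}^k}$ during training.}
    It was one of the induction claims, and required a separate hypothesis, cubic in $\alpha_0$.
    Here the contraction comes from the fixed matrix $H_0$.
    The drift is handled by the one line \eqref{eq:drift}, which holds on all of $\Ball$ without any condition on the initialization.
    \item \emph{The expansion of the squared loss.}
    It produced two trace terms and a second-order term.
    The latter required a further estimate, on $F_L^{k+1}-F_L^k$, and a learning rate small enough to absorb it.
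    Here we only take norms in \eqref{eq:identity}.
    \item \emph{The sum over past iterations.}
    The distance from $\theta_0$ was bounded by a geometric series of square roots of earlier losses.
    The invariant \eqref{eq:inv} involves only the current iterate, and its base case is the hypothesis \eqref{eq:condR} itself.
\end{enumerate}

\section{Applications of Theorem \ref{thm:main}}\label{sec:apps}
We first recover the theorem of \citet{Nguyen2021}, which is a matter of matching notation.
We then recall an initialization that meets our conditions.

\subsection{Nguyen's Theorem: Two Conditions Suffice}
\begin{corollary}[{\citealp[Theorem 2.2]{Nguyen2021}}]\label{cor:nguyen}
    Let the network \eqref{eq:net} have $n_{L-1}\geq N$, and let $C_1,\ldots,C_L>0$.
    Put $\alpha_0=\svmin{F_{L-1}^0}$, $\bl_l=\norm{W_l^0}_2+C_l$ and $\bl_{i\to j}=\prod_{l=i}^j\bl_l$. Suppose that
    \begin{align}
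        \alpha_0^2&\geq16\norm{X}_F\max_{1\leq l\leq L}\frac{\bl_{1\to L}}{\bl_lC_l}\sqrt{2\Phi(\theta_0)},\label{eq:N1}\\
        \alpha_0^3&\geq32\norm{X}_F^2\,\bl_L\sum_{l=1}^{L-1}\frac{\bl_{1\to L-1}^2}{\bl_l^2}\sqrt{2\Phi(\theta_0)},\label{eq:N2}\\
        \alpha_0^2&\geq16\norm{X}_F^2\,\bl_L^2\sum_{l=1}^{L-1}\frac{\bl_{1\to L-1}^2}{\bl_l^2},\label{eq:N3}\\
        \eta&<\min\Bigg(\frac{8}{\alpha_0^2},\;\norm{X}_F^{-2}\bl_{1\to L}^{-2}\bigg[\sum_{l=1}^{L-1}\bl_l^{-2}\bigg]\bigg[\sum_{l=1}^{L}\bl_l^{-2}\bigg]^{-2}\Bigg).\label{eq:Neta}
    \end{align}
    Then $\Phi(\theta_k)\leq(1-\eta\alpha_0^2/8)^k\,\Phi(\theta_0)$ for all $k\geq0$.
\end{corollary}
\begin{proof}
    We have $a_l=\norm{X}_F\bl_{1\to L}/\bl_l$.
    So \eqref{eq:N1} and \eqref{eq:N3} are \eqref{eq:condR} and \eqref{eq:condS} with $16$ in place of the leading constants $2$ and $6$.
    The second entry of the minimum in \eqref{eq:Neta} is $S/(S+a_L^2)^2\leq a_L^{-2}$, which is at most $\norm{F_{L-1}^0}_2^{-2}$ by \eqref{eq:size}.
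    Hence Theorem~\ref{thm:main} applies, and $(1-\eta\alpha_0^2/2)^2\leq1-\eta\alpha_0^2/8$ because $\eta\alpha_0^2\leq1$.
\end{proof}

Our standing assumptions $L\geq2$ and $X\neq0$ cost nothing.
If $L=1$, no positive $\eta$ satisfies \eqref{eq:Neta}.
If $X=0$, the loss is constant and $\alpha_0=0$, so the conclusion is trivial.

Condition \eqref{eq:N2} was not used, and in fact it follows from the other two.
By \eqref{eq:size}, we have $N\alpha_0^2\leq\norm{F_{L-1}^0}_F^2\leq a_L^2$.
The term $l=L$ of \eqref{eq:N1} therefore gives $\sqrt{2\Phi(\theta_0)}\leq\alpha_0^2C_L/(16a_L)\leq\alpha_0\bl_L/16$.
With \eqref{eq:N3}, the right side of \eqref{eq:N2} is then
\begin{align*}
    32S\sqrt{2\Phi(\theta_0)}/\bl_L\leq2S\alpha_0\leq\alpha_0^3/8 .
\end{align*}
The same bound on $N\alpha_0^2$ lets us compare learning rates. Under \eqref{eq:N3}, condition \eqref{eq:Neta} forces
\begin{align*}
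    \eta<\frac{S}{a_L^4}\leq\frac{\alpha_0^2}{16a_L^4}\leq\frac{1}{16Na_L^2}\leq\frac{1}{16N}\norm{F_{L-1}^0}_2^{-2},
\end{align*}
so the range allowed by Theorem~\ref{thm:main} is at least $16N$ times as long.

\subsection{Satisfiability of \eqref{eq:condR}--\eqref{eq:condS} at Width $N$}
The following example is from \citet[Section 3.1]{Nguyen2021}.
Let $n_{L-1}\geq N$, and suppose that we are given hidden weights for which $F_{L-1}$ has rank $N$.
Multiply each of them by $\beta>0$, set $W_L^0=0$, and take all $C_l=1$.
The initial loss does not depend on $\beta$, and by homogeneity $\alpha_0^2$ is a positive multiple of $\beta^{2L-2}$.
As $\beta\to\infty$, we have $\rho^{-1}=\max_la_l=O(\beta^{L-1})$ and $S=O(\beta^{2L-4})$.
Both conditions of Theorem~\ref{thm:main} therefore hold for large $\beta$.

That paper treats Gaussian initializations by verifying \eqref{eq:N1}--\eqref{eq:N3} with high probability.
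We do not revisit those estimates. Whenever they give these conditions, Theorem~\ref{thm:main} applies too, with its larger learning rate.

\section{Further Related Work}
Earlier proofs for deep ReLU networks \citep{AllenZhu2019,ZouGu2019} take all hidden layers to be polynomially wide,
and control how many neurons switch on or off during training.
\citet{NguyenMondelli2020} need only one wide layer, but assume a smooth activation and a pyramidal architecture.
The insight that a trained output layer removes the need to study activation patterns is due to \citet{Nguyen2021}, and our proof relies on it.

Two later papers are close to ours.
\citet{GaoGao2022} carry Nguyen's method over to implicit networks.
Their theorem for GD keeps the three conditions, including the cubic one, and the three statements about the trajectory.
\citet{LiaoKyrillidis2024} study objectives that are smooth and strongly convex in one block of variables, uniformly over a ball in the other block.
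Like us, they treat the updates of the second block as errors.
On the way to an analysis of Nesterov's method, they obtain linear convergence of GD with a learning rate proportional to the inverse smoothness of the first block.
The order of our learning rate is thus anticipated by their work.
Their proof goes through a Polyak--\L{}ojasiewicz inequality,
and applying it to a network still requires a lower bound on $\svmin{F_{L-1}}$ throughout the ball.

Two of our tools come from elsewhere.
Comparing the residual with a linear recursion driven by a fixed Gram matrix is familiar from the analysis of two-layer networks \citep{Du2019,Arora2019}.
There the matrix is built from activation patterns, whereas $H_0$ is built from the features alone.
The sum of distance and residual in \eqref{eq:inv} is the potential of \citet[Theorem 2.1]{Oymak2019}, with the Euclidean norm replaced by $\norm{\cdot}_a$.
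Their theorem concerns differentiable models whose Jacobian is Lipschitz or varies little, and we do not invoke it.
What we add is the estimate \eqref{eq:drift} on the weighted ball $\Ball$, which bounds the total drift by the same constant as the error of a single step.
It allows these two tools to replace the three-part induction.

\end{document}
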